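# Forced Dependence in Bidirected Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidirected graph records which pairs of random variables are marginally dependent. Malouche, Rajaratnam and Rolfs used duality to show that a bidirected forest also determines every conditional dependence, provided that composition and dual decomposable transitivity hold. We determine how far this result extends for strictly positive, globally Markov distributions with prescribed finite state spaces. First, for every graph we give a necessary and sufficient condition for two variables to be forced to be dependent given a set of others. In the subgraph induced by the variables involved, the two must be joined by exactly one path, and its interior vertices must be binary and of degree two. Assuming composition does not change the condition. If weak transitivity is also assumed, uniqueness of the path is necessary and sufficient. Second, we construct exact cancellations across cycles. For any two vertices of any 2-connected graph, there is a positive binary distribution whose only unfaithful elementary statement is that these two are independent given the rest. Third, we show that the undirected duals of both criteria are false for binary variables. Without composition, we also show that the corresponding question for two sets of variables is ∃ℝ-hard.

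## 1 Introduction

The bidirected graph, or covariance graph, of a random vector $\mathbf X=\{X_v\}_{v\in V}$ joins $a$ and $b$ exactly when $X_a$ and $X_b$ are dependent. Under the global Markov property, its missing edges imply conditional independence statements (Kauermann, 1996; Drton and Richardson, 2008). The edges that are present are harder to interpret, because contributions from different paths can cancel (Wermuth and Cox, 1998). A distribution with no independences beyond the Markov ones is called faithful, and Sadeghi (2017) characterizes faithfulness by closure rules.

Several results exclude cancellation using the graph. Becker et al. (2005) proved that Gaussian and positive binary distributions are faithful to their undirected trees. Malouche and Rajaratnam (2011) obtained the bidirected version for Gaussian distributions. Malouche et al. (2013) derived it by duality for all distributions closed under composition and dual decomposable transitivity. For general graphs, Peña (2013) showed that a unique connecting path guarantees dependence under the graphoid rules, composition and weak transitivity. He also proved that these rules derive no further dependences from the graph. That is a statement about derivations. It does not produce distributions in which the remaining dependences vanish.

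For binary variables the existence of such distributions is unclear. On a cycle of length $n$, the binary model has $n^2-n+1$ parameters, while independence of two variables given the rest imposes $2^{n-2}$ equations. In the Gaussian model it imposes one. Gaussian examples cannot simply be transferred, since some Gaussian independence structures have no binary representation (Šimeček, 2027). That paper also classifies the structures of four binary variables, so the difficulty lies in larger graphs.

This paper makes three contributions, all for positive distributions on finite state spaces. First, we decide for every graph and every choice of state spaces which dependences between two single variables are forced (Theorem 3.3). It follows that forests are the exact limit of the theorem of Malouche et al. (2013) on every such state space. Second, we solve the overdetermined equations above on every cycle, and more generally across every 2-connected block, by a parity construction (Theorem 5.2). We determine the entire independence structure of the solution, which shows that it satisfies composition and weak transitivity. Third, we show that the criteria fail when dualized, and we give a hardness result for sets of variables.

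Section 2 fixes notation and Section 3 states the criteria. Section 4 proves that the path condition forces dependence. Sections 5 and 6 construct the cancellations. Section 7 treats duality and sets of variables. Two technical proofs are deferred to the appendix.

## 2 Preliminaries

### 2.1 Relations and Closure Rules

Each $X_v$ takes $q_v\ge2$ values, and $\mathbf X$ is *positive* if every joint value has positive probability. Unions are written by juxtaposition. The relation $[\mathbf X]$ consists of the triples $(A,B|S)$ with $\mathbf X_A\perp\!\!\!\perp\mathbf X_B\mid\mathbf X_S$. It satisfies the semigraphoid rules: symmetry, decomposition, weak union and contraction. It is determined by its *elementary* triples $(i,j|S)$, where $i,j$ are single vertices (Matúš, 1992). We use three further rules.

1. *Composition:* $(A,B|S)$ and $(A,C|S)$ imply $(A,BC|S)$.
2. *Weak transitivity:* $(A,B|S)$ and $(A,B|Sk)$ imply $(A,k|S)$ or $(k,B|S)$.
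3. *Dual decomposable transitivity:* if $a,c,e,B,D,R$ partition $V$, then $(aB,De|R)$ and $(a,e|Rc)$ imply $(a,c|RDe)$ or $(c,e|RaB)$.

For semigraphoids, composition is equivalent to the reverse pseudographoid rule (Malouche et al., 2013, Section 5), which can be written
$$(i,j|S),\ (i,k|S)\ \Rightarrow\ (i,j|Sk).\tag{R}$$
Given its premises, the conclusion is equivalent to $(i,k|Sj)$. Under composition, weak transitivity need only be checked for singletons $A,B$.

Rules 1 and 2 imply rule 3, by the dual of an argument of Becker et al. (2005). Indeed, the premises give $(a,e|R)$, so weak transitivity gives, say, $(a,c|R)$. Composition with $(a,De|R)$ and weak union then give $(a,c|RDe)$.

### 2.2 Graphical Models

Write $G[T]$ for the subgraph of $G$ induced by $T$, and $G_{bi}(\mathbf X)$ for the bidirected graph of $\mathbf X$. We call $\mathbf X$ *globally Markov* for $G$ if $\mathbf X_I$ and $\mathbf X_J$ are independent whenever $I,J$ are disjoint and no edge joins them. A triple $(i,j|S)$ is *separated* if $i$ and $j$ lie in different components of $G[Sij]$. A globally Markov vector satisfies all separated triples. It is *faithful* if it satisfies no other elementary triple.

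For $q=(q_v)$, define three classes.

- $\mathcal P(G,q)$ consists of the positive, globally Markov vectors with $G_{bi}(\mathbf X)=G$.
- $\mathcal P_C(G,q)$ consists of its members closed under composition.
- $\mathcal P_{CW}(G,q)$ consists of its members closed under composition and weak transitivity.

Under composition, the global Markov property for $G_{bi}(\mathbf X)$ is automatic (Kauermann, 1996; Banerjee and Richardson, 2003). A class *forces dependence* at $(a,b|S)$ if none of its members satisfies this triple.

### 2.3 Signed Tables

Binary variables are coded by $\pm1$. A *signed table* is a real function $p$ on the state space with total mass one. In the binary case it is determined by its moments:
$$m(I)=\sum_xp(x)x^I,\qquad p(x)=2^{-|V|}\sum_{I\subseteq V}m(I)x^I,\qquad x^I=\prod_{i\in I}x_i.$$
We call $p$ *multiplicative* for $G$ if $m(IJ)=m(I)m(J)$ for all disjoint nonadjacent $I,J$. For a distribution, this is the global Markov property.

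A signed table *violates* $(i,j|S)$ if, in its marginal on $Sij$, the matrix indexed by $(x_i,x_j)$ has a nonzero $2\times2$ minor for some $x_S$.

**Lemma 2.1.** *Let the signed tables $p_\theta$ depend polynomially on $\theta\in\mathbb R^d$ and be positive on a nonempty open set. If each triple in a list is violated by some $p_\theta$, then one positive $p_\theta$ violates them all.*

*Proof.* Choose for each triple a minor that is a nonzero polynomial in $\theta$. Their product cannot vanish on an open set. ∎

**Lemma 2.2.** *The relation of a positive vector is also the relation of a positive vector with any larger numbers of states.*

*Proof.* Subdivide states at random, independently for each variable. In every marginal, this replaces a slice by several positive multiples of it. The ranks of the matrices above are unchanged. ∎

## 3 Criteria for Forced Dependence

We first recall the two results to be sharpened.

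**Theorem 3.1** (Malouche et al., 2013, Theorem 6.4). *If $[\mathbf X]$ is closed under composition and dual decomposable transitivity, and $G_{bi}(\mathbf X)$ is a forest, then $\mathbf X$ is globally Markov and faithful.*

**Theorem 3.2** (Peña, 2013, specialized to positive vectors). *If $G[Sab]$ contains exactly one path from $a$ to $b$, then $\mathcal P_{CW}(G,q)$ forces dependence at $(a,b|S)$.*

Our main result is the following.

**Theorem 3.3.** *Fix a graph $G$, finite numbers of states $q_v\ge2$, and an elementary triple $(a,b|S)$. Put $H=G[Sab]$.*

1. *The class $\mathcal P(G,q)$ forces dependence at $(a,b|S)$ if and only if $H$ contains exactly one path from $a$ to $b$, and every interior vertex of this path is binary and has degree two in $H$. The same holds for $\mathcal P_C(G,q)$.*
2. *The class $\mathcal P_{CW}(G,q)$ forces dependence at $(a,b|S)$ if and only if $H$ contains exactly one path from $a$ to $b$.*

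The proof is completed in Section 6.3. The theorem shows exactly how far Theorem 3.1 can be improved.

**Corollary 3.4.** *Fix $G$ and $q$.*

1. *All members of $\mathcal P_C(G,q)$ closed under dual decomposable transitivity are faithful if and only if $G$ is a forest.*
2. *All members of $\mathcal P_C(G,q)$ are faithful if and only if every component of $G$ is a path with binary interior vertices. The same holds for $\mathcal P(G,q)$.*

*Proof.* Sufficiency follows from Theorem 3.1 and Theorem 3.3(1), respectively. If $G$ has a cycle, take $a,b$ on it and $S=V\setminus ab$. Theorem 3.3(2) gives an unfaithful member of $\mathcal P_{CW}(G,q)$, which satisfies dual decomposable transitivity by Section 2.1. Otherwise, if the condition in part 2 fails, some vertex has degree at least three, or has degree two and is not binary. Apply Theorem 3.3(1) to two of its neighbours $a,b$, with $S=V\setminus ab$. ∎

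## 4 Paths and Forced Dependence

A *chain* on a path $\pi$ is a binary signed table on its vertices that is multiplicative for $\pi$ and has $m(ij)\ne m(i)m(j)$ on every edge $ij$. The next proof uses the determinantal representation of one-dependent binary processes, due to Borodin et al. (2010). We derive it here because we need it for signed tables.

**Lemma 4.1.** *A chain on the path $0,1,\dots,k+1$ violates $(0,k+1\,|\,\{1,\dots,k\})$.*

*Proof.* Define a matrix $L$ by $L_{l+1,l}=1$ and $L_{lh}=0$ for $l>h+1$. Choose the entries $L_{lh}$ with $l\le h$, in increasing order of $h-l$, so that the principal minor on the interval $[l,h]$ equals $m([l,h])$. This is possible because $L_{lh}$ enters that minor with coefficient $\pm1$.

Every principal submatrix $L_I$ is block triangular, with one block for each maximal interval in $I$. Hence $\det L_I=m(I)$, and
$$\det(L+\operatorname{diag}x)=2^{k+2}\,x_0\cdots x_{k+1}\,p(x).$$

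Write the left side as $F_{00}+F_{10}x_0+F_{01}x_{k+1}+F_{11}x_0x_{k+1}$. The $2\times2$ minor of $p$ at $(x_1,\dots,x_k)$ is a nonzero multiple of $F_{00}F_{11}-F_{10}F_{01}$. By the Desnanot–Jacobi identity, this equals, up to sign, the product of two minors of $L+\operatorname{diag}x$. The one omitting row $0$ and column $k+1$ equals $1$. The other, $Q(x_1,\dots,x_k)$, omits row $k+1$ and column $0$.

The polynomial $Q$ is affine in each variable, so it vanishes on $\{\pm1\}^k$ only if all its coefficients vanish. Up to sign, these are the minors of $L$ with rows $\{0\}\cup Z$ and columns $Z\cup\{k+1\}$, for $Z\subseteq\{1,\dots,k\}$.

Now $L_{l,l+1}=m(l)m(l+1)-m(\{l,l+1\})\neq0$. So there is a shortest sequence $0=z_0,z_1,\dots,z_{r+1}=k+1$ with all $L_{z_hz_{h+1}}\ne0$. By minimality, the submatrix with rows $z_0,\dots,z_r$ and columns $z_1,\dots,z_{r+1}$ is triangular with nonzero diagonal. Thus $Q\ne0$. ∎

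**Proposition 4.2.** *The path condition of Theorem 3.3(1) forces dependence in $\mathcal P(G,q)$.*

*Proof.* Let the path be $a,v_1,\dots,v_k,b$. After its edges are deleted from $H$, let $A$ and $B$ be the components of $a$ and $b$. They are distinct, and $Av_1\cdots v_kB$ is a component of $H$. The other components are independent of it and can be ignored.

If $k\ge1$, choose values $x_A,x_B$ such that the event $\{\mathbf X_A=x_A\}$ is dependent on $X_{v_1}$, and $\{\mathbf X_B=x_B\}$ is dependent on $X_{v_k}$. If $k=0$, choose them so that the two events are dependent on each other. Condition on the chosen values of $\mathbf X_{A\setminus a}$ and $\mathbf X_{B\setminus b}$. Let $Y_0$ and $Y_{k+1}$ be the signs indicating $X_a=x_a$ and $X_b=x_b$, and let $Y_l=X_{v_l}$ for $1\le l\le k$.

For each $l$, the variables on the two sides of $v_l$ are independent, and the conditioning preserves this. So the conditional law of $\mathbf Y$ is multiplicative for the path. The set $A\setminus a$ has no neighbour in $v_1\cdots v_kB$, and symmetrically for $B\setminus b$. Hence the conditioning multiplies each consecutive covariance, taken with the indicators of the full events above, by a positive constant. The law of $\mathbf Y$ is therefore a chain, and Lemma 4.1 applies. ∎

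We will use Lemma 4.1 repeatedly in the following form. Suppose that $\pi$ joins $i$ to $j$ in $G[Sij]$. Consider the marginal of $p$ on $Sij$, or its slice at a fixed value of one variable off $\pi$. If this is a chain on $\pi$ times a nonzero function of the other variables, then $p$ violates $(i,j|S)$.

Our constructions start from the *base family*
$$m_0(I)=\prod_{z\in I}\mu_z\prod_{e\in E(G[I])}\omega_e.\tag{4.1}$$
This is the Fourier transform of an Ising model; compare the convolutional models of Mao et al. (2004) and the log-mean linear models of Roverato et al. (2013). It is multiplicative for $G$, and it is uniform at $\mu=0$.

The *standard parameters* for a path $\pi$ are $\mu_z=\frac12$ for all $z$, $\omega_e=2$ on $\pi$, and $\omega_e=1$ elsewhere. They give a chain on $\pi$, independent of all other variables. By Lemma 2.1, the base family contains a positive faithful distribution. It is closed under composition and weak transitivity because separation is. The existence of faithful discrete distributions is known (Peña, 2013).

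## 5 Cycles and Exact Cancellation

We begin with the simplest instance of the construction.

**Example 5.1.** Let $G$ be the cycle $u,1,\dots,n-1$, and fix $v\ne u$. Take independent signs $Z_1,\dots,Z_{n-2},\xi$ with means in $(0,1)$. Put $X_l=Z_{l-1}Z_l$, with an extra factor $\xi$ when $l=v$. Let $p_+$ be the law of $(X_1,\dots,X_{n-1})$ when $Z_0=Z_{n-1}=1$, and $p_-$ its law when $Z_0=Z_{n-1}=-1$. For small $\varepsilon\ne0$, define
$$p(x_u,x)=\tfrac12\big(p_+(x)+\varepsilon x_u\,p_-(x)\big).$$
This distribution is positive and globally Markov, and adjacent variables are dependent. Under both $p_+$ and $p_-$, the variable $X_v$ is the product of the other $X_l$ and the independent sign $\xi$. Its conditional law therefore does not involve $x_u$, and all $2^{n-2}$ equations for $(u,v|V\setminus uv)$ hold at once.

For the general case, fix a set $U\subseteq V$ and distinct $u,v\in U$ such that:

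- **(U1)** $G[U]$ contains two distinct, internally disjoint paths from $u$ to $v$;
- **(U2)** $G[U\setminus u]$ and $G[U\setminus v]$ are connected.

Put $M=U\setminus uv$, which is nonempty. A *split* is a pair of disjoint sets $A\ni u$ and $B\ni v$ in $V\setminus M$ such that every edge joining two different sets among $A,M,B$ has both ends in $U$.

**Theorem 5.2.** *There is a binary $\mathbf X\in\mathcal P_{CW}(G,2)$ whose elementary triples are exactly:*

1. *the separated triples;*
2. *the triples $(i,j|S)$ for which some component of $G[Sij]$ equals $AMB$ for a split $(A,B)$, with one of $i,j$ in $A$ and the other in $B$.*

*Proof.* Put $K=Mv$, and let $N$ be the set of neighbours of $u$ in $K$. Call an edge *inner* if both ends are in $K$, *special* if it joins $u$ to $K$, and *outer* otherwise. A set *cuts* a pair if it contains exactly one of its members. Define
$$m(I)=c(I)\prod_{z\in I\setminus M}\mu_z\prod_{\text{outer }e\subseteq I}\omega_e,\tag{5.1}$$
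where
$$c(I)=\prod_{\substack{\text{inner }e\\ \text{cut by }I}}t_e\ \prod_{\substack{\{w,w'\}\subseteq N\\ \text{cut by }I}}r_{ww'}^{\,\mathbf 1[u\in I]}.$$
Example 5.1 is the case $r=-1$ on a cycle. Note that $c(I)$ depends only on $I\cap U$, and that $c(I\triangle K)=c(I)$.

**Claim 5.2.1.** *The tables (5.1) are multiplicative, and positive near $\mu=t=0$.*

Let $I,J$ be disjoint and nonadjacent. An inner edge is cut by $IJ$ exactly when it is cut by one of $I,J$, and it cannot be cut by both. If $u\in I$, then $J$ misses $N$. These two facts give $m(IJ)=m(I)m(J)$. A nonempty $I$ either has a vertex outside $M$ or, by (U2), cuts an inner edge. So the table is uniform at $\mu=t=0$.

**Claim 5.2.2.** *Every positive table (5.1) satisfies $(A,B|M)$ for every split.*

For $I\subseteq AMB$, each outer edge inside $I$ lies in $A$ or in $B$. Thus
$$m(I)=m_A(I\cap A)\,m_B(I\cap B)\,c(I),$$
where $m_A$ and $m_B$ collect the factors $\mu$ and $\omega$.

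Put $Y_v=\prod_{z\in K}X_z$, and $Y_z=X_z$ for $z\ne v$. If $v\in I$, then $Y^I=X^{I\triangle M}$, and
$$c(I\triangle M)=c(I\triangle M\triangle K)=c(I\setminus v).$$
Hence, whether or not $v\in I$,
$$\mathbb E\,Y^I=\big[m_A(I\cap A)\,c(I\setminus B)\big]\,m_B(I\cap B).$$
So $\mathbf Y_B$ is independent of $\mathbf X_{AM}$. Since $\mathbf X_B$ is a function of $\mathbf Y_B$ and $\mathbf X_M$, the claim follows.

Together with the Markov property and weak union, this gives every listed triple.

**Claim 5.2.3.** *Every unlisted triple $(i,j|S)$ is violated by some table (5.1).*

Put $T=Sij$ and
$$Z=(K\setminus T)\cup\{v\}\cup(T\setminus U).$$
By Lemma A.1 in the appendix, $G[T]$ has a path $\pi$ from $i$ to $j$ of one of two kinds.

- **(a)** It has no special edge, or it has two, $uw$ and $uw'$.
- **(b)** It has exactly one special edge $uw$, and there is a path $\rho$ from $u$ to some $z\in Z$ with the following properties. It starts with a special edge $uw'$, its interior lies in $M\cap T$, and it meets $\pi$ only in $u$.

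Set every $\mu$ to $\frac12$. Set $\omega_e=2$ on the outer edges of $\pi$, and $t_e=\frac12$ on its inner edges. If $w,w'$ are defined, set $r_{ww'}=\frac12$. Set all other parameters to $1$.

In case (a), the marginal on $T$ is a table on $\pi$ times a nonzero function of the other variables. The table on $\pi$ is multiplicative for $\pi$. The ratio $m(yy')/(m(y)m(y'))$ equals $2$, $4$ or $\frac12$ on its outer, inner or special edges, respectively. It is therefore a chain.

In case (b), make three changes. Set $t_e=0$ on the inner edges of $\rho$. If $z=v$, set $\mu_v=0$. If $z\in T\setminus U$, set $\omega_{z'z}=-2$ on the last edge $z'z$ of $\rho$.

Let $D$ be the set of vertices of $\rho$ in $K$, and let $I\subseteq T$. If $I$ meets $D$ without containing it, then $m(I)=0$. If $z\in K$ and $D\subseteq I$, then $z=v$, and again $m(I)=0$. If $z\in T\setminus U$, pass to the slice $x_z=1$. Its unnormalized moments, for $z\notin I$, are
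$$\tfrac12\big(m(I)+m(Iz)\big)=\begin{cases}0,&z'\in I,\\ \tfrac34\,m(I),&z'\notin I.\end{cases}$$

In each case, the moments of sets meeting $D$ vanish, so the table or slice does not depend on $x_{D\cap T}$. For sets missing $D$, the pair $\{w,w'\}$ contributes $\frac12$ exactly when $u,w\in I$. We again obtain a chain on $\pi$, with the same ratios, times a nonzero function. This proves the claim.

Lemma 2.1 now gives a positive $\mathbf X$ with exactly the listed triples. Triples of the second kind have $M\subseteq S$, so $G_{bi}(\mathbf X)=G$.

**Claim 5.2.4.** *The relation $[\mathbf X]$ is closed under composition and weak transitivity.*

To check (R), suppose that $(i,j|S)$ and $(i,k|S)$ hold. If both are separated, so is $(i,j|Sk)$. Otherwise we may assume that $(i,j|S)$ arises from a split. The list is symmetric in $u$ and $v$, so let $i\in A$ and $j\in B$. Then $k\notin U$, and both $A$ and $AM$ induce connected graphs.

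Suppose that $k$ has a neighbour in $AM$. Then $(i,k|S)$ is not separated, so it also arises from a split. As $k\notin U$, its neighbour cannot be in $M$. Hence $Ak$ is connected by outer edges and lies on one side of that split, which is a contradiction. So $k$ has no neighbour in $AM$. The component of $i$ in $G[Sijk]$ is then $AMB'$ for a split $(A,B')$, and $(i,j|Sk)$ holds.

For weak transitivity, suppose that $(i,j|S)$ and $(i,j|Sk)$ hold. If $i,j,k$ are not all in one component of $G[Sijk]$, then $(i,k|S)$ or $(k,j|S)$ is separated. Otherwise this component is $AMB$ for a split, with $i\in A$ and $j\in B$, say. If $k\in M$, then $i$ and $j$ remain connected in $G[Sij]$ by (U1), and $(i,j|S)$ is unlisted. So $k\in A$ or $k\in B$, and Claim 5.2.2 gives $(k,j|S)$ or $(i,k|S)$. ∎

Taking $U=V$ gives the smallest possible failure of faithfulness.

**Corollary 5.3.** *Let $G$ be 2-connected and let $u\neq v$ be any vertices. Some member of $\mathcal P_{CW}(G,2)$ satisfies $(u,v|V\setminus uv)$ and no other unseparated elementary triple.*

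## 6 Cancellation Along a Unique Path

Without weak transitivity, dependence can vanish even along a unique path. We give two mechanisms.

### 6.1 A Third Neighbour

A third neighbour can decide which side of the path a vertex responds to. Such switching is a familiar source of context-specific independence; see Example 4 of Šimeček (2027). Here it must be embedded in an arbitrary graph while preserving composition.

**Proposition 6.1.** *Let $\alpha,\beta,s$ be distinct neighbours of $u$. There is a binary $\mathbf X\in\mathcal P_C(G,2)$ whose elementary triples are the separated ones together with the following triples $(i,j|S)$. The set $S$ contains $u$ and $s$, and $i,j$ lie, in either order, in components $A,B$ of $G[Sij]-u$ whose only neighbours of $u$ are $\alpha$ and $\beta$, respectively.*

*Proof.* Let $p_0$ belong to the base family of $G-u$. For each neighbour $n$ of $u$, obtain $p_n$ from $p_0$ by overwriting the variable $n$ with $+1$. For $n=\alpha$, also overwrite $s$ with $+1$. For $n=\beta$, also overwrite $s$ with $-1$. Define
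$$p=\tfrac12\Big(p_0+x_u\sum_{n\sim u}\lambda_np_n\Big).\tag{6.1}$$
Only neighbours of $u$ are overwritten, so $p$ is multiplicative for $G$. It is uniform at $\mu=\lambda=0$.

Consider a listed triple that is not separated, and take the marginal on $Sij$. On the slice $x_s=1$, the table $p_\beta$ vanishes. Every other term has the factor $p_0(x_B)$ and no further dependence on $x_B$. On the slice $x_s=-1$, the same holds with $\alpha$ and $A$. So the triple holds.

The appendix shows that every unlisted triple is violated by some table (6.1), and that the list is closed under (R). Lemma 2.1 then gives $\mathbf X$. The additional triples have $S\neq\emptyset$, so $G_{bi}(\mathbf X)=G$. ∎

### 6.2 A Third State

Given an edge $u\beta$, form $G'$ by replacing it with an edge $u'\beta$, where $u'$ is a new vertex. For $T\subseteq V$, put $T'=Tu'$ if $u\in T$, and $T'=T$ otherwise.

**Proposition 6.2.** *Let $q_u=3$ and let all other variables be binary. There is an $\mathbf X\in\mathcal P_C(G,q)$ that satisfies $(i,j|S)$ exactly when no component of $G'[(Sij)']$ meets both $\{i\}'$ and $\{j\}'$.*

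*Proof.* Take $\mathbf Y$ in the base family of $G'$. Put $X_z=Y_z$ for $z\ne u$, and
$$X_u=\begin{cases}0,&Y_u=-1,\\ Y_{u'},&Y_u=1.\end{cases}$$

If no component meets both sets, then $\mathbf Y_{(Sij)'}$ falls into two independent parts, containing $\{i\}'$ and $\{j\}'$ respectively. Each value of $X_u$ is the intersection of an event for $Y_u$ and an event for $Y_{u'}$. Conditioning on $\mathbf X_S$ therefore leaves the two parts independent.

Otherwise, take a shortest path $\pi$ between the two sets in $G'[(Sij)']$, with its standard parameters. If $u'\notin\pi$, the states $X_u\in\{0,1\}$ reproduce the table of $\mathbf Y_V$ up to positive factors. If $u'\in\pi$, then $u'$ is an endpoint and $u\notin\pi$, and the states $X_u=\pm1$ reproduce the chain. In both cases the triple is violated, and Lemma 2.1 applies.

The resulting vector has $G_{bi}(\mathbf X)=G$. The stated condition says that the components of $G'[(Si)']$ meeting $\{i\}'$ have no neighbour in $\{j\}'$. This form shows closure under (R). ∎

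### 6.3 Proof of Theorem 3.3

Sufficiency is Proposition 4.2 for part 1 and Theorem 3.2 for part 2. For necessity we exhibit a distribution satisfying $(a,b|S)$, and then adjust its state spaces by Lemma 2.2.

If $H$ has no path from $a$ to $b$, use a faithful member of the base family.

If $H$ has two such paths, then one of the blocks crossed by every path from $a$ to $b$ is 2-connected. Let $u$ and $v$ be the vertices at which these paths enter and leave it. Delete the edges of this block from the component of $a$. One piece remains for each vertex of the block. Let $A$ and $B$ be the pieces containing $u$ and $v$, and let $M$ be the union of the others. Then $U=Muv$ satisfies (U1) and (U2), and $(A,B)$ is a split with $a\in A$ and $b\in B$. Theorem 5.2 applies. This finishes part 2.

For part 1, it remains to consider a unique path with an interior vertex $u$ that fails the condition. Let $\alpha,\beta$ be the neighbours of $u$ on the path. By uniqueness, $a$ and $b$ lie in different components of $H-u$, and these contain no neighbours of $u$ other than $\alpha$ and $\beta$. If $u$ has a third neighbour $s$ in $H$, apply Proposition 6.1. If $q_u\ge3$, apply Proposition 6.2 to the edge $u\beta$, whose removal disconnects $a$ from $b$ in $H$. ∎

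## 7 Limits of the Criteria

### 7.1 Duality

To dualize Theorem 3.3, let $G$ be the undirected graph of a positive vector and replace $(a,b|S)$ by $(a,b|V\setminus Sab)$. The dual of composition is intersection, which follows from positivity. Theorem 3.3 contains three implications beyond Theorem 3.2, and all three have false duals for binary variables.

**Example 7.1** (sufficiency in part 1). Let
$$p\propto\exp\big(x_ux_a\mathbf 1[x_s=1]+x_ux_b\mathbf 1[x_s=-1]\big).$$
Its undirected graph lacks only the edge $ab$, so $G[aub]$ is a path with a binary interior vertex. Nevertheless $(a,b|s)$ holds.

**Example 7.2** (necessity in part 1). Let $G$ be a star with three leaves $a,b,s$. The path condition fails for $H=G$. But no positive binary distribution with this undirected graph satisfies $(a,b|\emptyset)$, by the theorem of Becker et al. (2005).

Necessity in part 2 fails because the cancellation of Section 5 can be impossible in an undirected model.

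**Proposition 7.3.** *Let $G$ be the cycle $a,w_1,w_2,w_3,b$ with a leaf $s_l$ attached to each $w_l$. No positive binary distribution with undirected graph $G$ satisfies $(a,b|s_1s_2s_3)$.*

*Proof.* By the Hammersley–Clifford theorem (Lauritzen, 1996), the distribution is a product of positive, nonsingular $2\times2$ edge factors. Given the leaves, the table of $(X_a,X_b)$ is the entrywise product of the factor of $ab$ and a matrix
$$J_0D_1J_1D_2J_2D_3J_3.$$
Here $D_l$ is diagonal, and the ratio $t_l$ of its entries takes two distinct positive values as $x_{s_l}$ varies. Independence would force this matrix to have a constant cross ratio $\lambda\ne1$.

Represent each row of a partial product by the ratio of its entries. Then $D_l$ acts by multiplication by $t_l$, and $J_l$ acts by an injective map
$$\varphi_l(y)=\frac{\alpha_ly+\beta_l}{\gamma_ly+\delta_l}$$
with positive coefficients. Let $y_l,y_l'$ be the two row ratios just before $D_l$.

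Both values of $t_3$ solve $\varphi_3(ty_3)=\lambda\varphi_3(ty_3')$. The roots of this quadratic have product $\beta_3\delta_3/(\alpha_3\gamma_3y_3y_3')$. Hence $y_3y_3'$ equals a constant $C$.

Both values of $t_2$ therefore solve $\varphi_2(ty_2)\varphi_2(ty_2')=C$, that is,
$$(\alpha_2^2-C\gamma_2^2)\,y_2y_2'\,t^2+(\alpha_2\beta_2-C\gamma_2\delta_2)(y_2+y_2')\,t+\beta_2^2-C\delta_2^2=0.$$
This polynomial is nonzero because $J_2$ is nonsingular. Its two positive roots determine $y_2y_2'$ and $y_2+y_2'$. So the set $\{\varphi_1(t_1y_1),\varphi_1(t_1y_1')\}$ is the same for both values of $t_1$. This is impossible, since $\varphi_1$ is injective. ∎

### 7.2 Sets of Variables

The conditions of Theorem 3.3 can be checked in linear time. For the class $\mathcal P$, no polynomial-time criterion exists for two sets of variables unless P = ∃ℝ, where ∃ℝ is the complexity class of the existential theory of the reals. We use the theorem of Kim et al. (2024) that deciding real representability of a rank-three matroid is ∃ℝ-complete.

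**Proposition 7.4.** *It is ∃ℝ-hard to decide whether some member of $\mathcal P(G,2)$ satisfies a given triple $(A,B|S)$, even when $|S|=2$.*

*Proof.* We may assume the matroid is simple. Let $A$ be its set of points and $B$ its set of lines. Make $A$ and $B$ cliques, and join each point to the lines not containing it. Add two nonadjacent vertices $S=\{s,s'\}$, each joined to all of $AB$.

Suppose that $\mathbf X\in\mathcal P(G,2)$ satisfies $(A,B|S)$. The centred conditional means $f_a,g_b$ given $\mathbf X_S$ lie in a three-dimensional space, and $\operatorname{Cov}(X_a,X_b)=\langle f_a,g_b\rangle$. This vanishes exactly when $a$ lies on $b$. Each $g_b$ is nonzero, so collinear points give linearly dependent vectors $f_a$. Three noncollinear points and their three connecting lines give an invertible diagonal matrix of inner products, so those vectors are independent. Thus the $f_a$ represent the matroid.

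Conversely, take a representation $f_a$, with normals $g_b$ to its lines. Regard these as functions in the span of the orthonormal basis $x_s,x_{s'},x_sx_{s'}$. After a generic rotation, all their coefficients are nonzero. For small $\varepsilon>0$, put
$$p=2^{-|V|}\Big(1+\varepsilon\sum_ax_af_a+\varepsilon\sum_{a<a'}x_ax_{a'}\Big)\Big(1+\varepsilon\sum_bx_bg_b+\varepsilon\sum_{b<b'}x_bx_{b'}\Big).$$
This is positive, satisfies $(A,B|S)$, and has bidirected graph $G$. Two nonempty, disjoint, nonadjacent sets are either $\{s\},\{s'\}$ or a subset of $A$ and a subset of $B$. The first pair is independent by construction. The second is independent because the corresponding $f_a$ and $g_b$ are orthogonal. ∎

## 8 Conclusions

For positive distributions on finite state spaces, a bidirected graph forces two variables to be conditionally dependent only along a unique path. Cancellation is possible across every cycle, even for binary variables under composition and weak transitivity. Along a unique path, it is possible exactly when an interior vertex has a third neighbour in the induced subgraph or a third state, and weak transitivity then rules it out. These results give the exact scope of the faithfulness theorem of Malouche et al. (2013) in this setting. We have not treated dependence between sets of variables under composition.

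## A Additional Proofs

**Lemma A.1.** *In the notation of Theorem 5.2, every unlisted triple $(i,j|S)$ admits a path of kind (a) or (b) of Claim 5.2.3.*

*Proof.* The triple is not separated. Suppose that (a) fails, so every path from $i$ to $j$ in $G[T]$ has exactly one special edge. Fix such a path $\sigma$. Interchanging $i$ and $j$ if necessary, assume that it traverses its special edge away from $u$. Let $\sigma_1$ be its part from $i$ to $u$.

Form a directed graph on $(T\cup K)\setminus u$ together with a new vertex $*$. Include an arc $y\to y'$ whenever $y\in T$ and $yy'$ is an edge of $G$. Include an arc $y\to *$ whenever $y\in Z$.

Suppose first that there are vertex-disjoint directed paths $P$ from $N$ to $j$ and $Q$ from $N$ to $*$. Then $P$ lies in $T$. Stop $Q$ at its first vertex in $Z$; its earlier vertices lie in $M\cap T$.

The path $P$ misses $\sigma_1$, since otherwise $i$ and $j$ would be connected in $G[T]-u$. The path $Q$ also misses $\sigma_1$. Otherwise, let $y$ be its first vertex on $\sigma_1$. Follow $\sigma_1$ from $i$ to $y$, then $Q$ backwards, then pass through $u$ to $P$. This gives a path in $G[T]$ with two special edges. Hence (b) holds, with $\pi$ formed from $\sigma_1$ and $P$, and $\rho$ formed from $u$ and $Q$.

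If there are no such paths, Menger's theorem gives one vertex $y$ that meets every directed path from $N$ to $j$ or to $*$. It lies on $\sigma$ after $u$, so $y\in T$. Take either path in (U1), remove $u$, stop at the first vertex in $Z$, and append $*$. The result is a directed path. Thus $y$ lies on both paths in (U1), and so $y=v$.

For $x\in M$, condition (U2) gives a path from $u$ to $x$ in $G[U\setminus v]$. It must lie in $T$, since otherwise it would yield a directed path to $*$ that avoids $v$. For the same reason, $x$ has no neighbour in $T\setminus U$. Also $x\ne j$, since otherwise we would have a directed path to $j$ that avoids $v$. Thus $U\subseteq T$, $j\notin M$, and all neighbours of $M$ in $T$ lie in $U$.

Delete the edges of $G[U]$ from $G[T]$, and let $A$ and $B$ be the components of $u$ and $v$. The path $\sigma_1$ avoids $v$ and all special edges, so it misses $M$, and $i\in A$. The part of $\sigma$ after $v$ avoids $u$ and ends outside $M$, so it also misses $M$, and $j\in B$. Finally $A\ne B$, because every path from $i$ to $j$ has a special edge. So $(A,B)$ is a split and $AMB$ is a component of $G[T]$. The triple is then listed, a contradiction. ∎

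**Completion of the proof of Proposition 6.1.** Let $(i,j|S)$ be unlisted and put $T=Sij$. If some path from $i$ to $j$ in $G[T]$ avoids $u$, use its standard parameters and $\lambda=0$.

Otherwise, we can choose a path $\pi$ with two properties:

- if $s\in T$, the neighbours of $u$ along $\pi$ are not exactly $\alpha$ and $\beta$;
- if $s$ lies on $\pi$, it is next to $u$ along $\pi$.

The first is possible because the triple is unlisted. The second is then obtained by shortcutting along the edge $us$.

Use the standard parameters on the edges of $\pi$ not containing $u$. Set $\lambda_n=1$ for the neighbours $n$ of $u$ along $\pi$, and $\lambda_n=0$ otherwise.

Suppose that $s\notin T$, or $s\in\pi$, or $\lambda_\alpha=\lambda_\beta=0$. Then only neighbours of $u$ along $\pi$ are overwritten within $T$. The marginal on $T$ is therefore a table multiplicative for $\pi$, times a positive function of the other variables. The covariance of $u$ with a path neighbour $n\ne s$ is $\frac12$. Its covariance with $s$, if $s$ is a path neighbour, is $\frac12$, $1$ or $-1$. So the table on $\pi$ is a chain.

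In the remaining case, $s\in T\setminus\pi$ and exactly one of $\lambda_\alpha,\lambda_\beta$ is nonzero. If it is $\lambda_\alpha$, take the slice $x_s=1$. This is $\frac34$ times the table with $s$ marginalized and $\lambda_\alpha=\frac43$. If it is $\lambda_\beta$, take the slice $x_s=-1$. This is $\frac14$ times the table with $s$ marginalized and $\lambda_\beta=4$. Both contain a chain on $\pi$ as a factor. In every case the triple is violated.

To check (R), let $(i,j|S)$ and $(i,k|S)$ be listed. If both are separated, so is $(i,j|Sk)$. Otherwise, by symmetry, assume that $(i,j|S)$ is of the second kind, with $i\in A$ and $j\in B$. The vertex $k$ has no neighbour in $A$, since otherwise $i$ and $k$ would be connected in $G[Sik]-u$. So $A$ is still a component of $G[Sijk]-u$.

Let $B'\supseteq B$ be the component of $j$ in that graph. Suppose that it contains a neighbour $n\ne\beta$ of $u$. Then $n$ is joined to $k$ inside $B'\setminus B$. Hence $i$ and $k$ are connected in $G[Sik]$, and the component of $k$ in $G[Sik]-u$ contains $n\notin\{\alpha,\beta\}$. This makes $(i,k|S)$ unlisted, a contradiction. So $\beta$ is the only neighbour of $u$ in $B'$, and $(i,j|Sk)$ is listed. ∎
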